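\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\HTE}{H_{\mathrm{TE}}}

\title{The Instance-Wise Sample Complexity of Best Group Identification\\ in Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In best group identification, $N$ groups of $K$ arms return $D$-dimensional rewards, and groups are compared through the coordinate-wise maxima of their arm means. The known guarantee for finding the Pareto optimal groups has a matching lower bound only on a special family of instances. We show that it can be too large by a factor of order $NK$, and we replace it with an explicit quantity $\cH$. For each fixed $D$, this quantity gives the sample complexity instance by instance and at every confidence level, up to logarithms and the order of the means inside groups. A polynomial-time algorithm that knows nothing about the instance uses $\tilde O(\rho\cH)$ pulls, where $\rho=1+\kappa\min\{1,K/\log(1/\delta)\}$ and $\kappa$ is at most the number of $\epsilon$-Pareto groups. With two objectives and no near ties, $\kappa=1$. With three or more objectives, no algorithm can avoid the factor $\rho$. For the linear version of the problem, the same method is instance-optimal up to logarithms for each fixed $D$.
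\end{abstract}

\section{Introduction}

A pure exploration algorithm samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$. When the question is which arm is best, the number of samples needed on each instance is well understood. Much less is known when rewards are vectors and the question concerns sets of arms.

Shahverdikondori, Badri and Kiyavash \cite{SBK25} introduced one such question, \emph{best group identification}. Each group is summarized by its largest mean in each dimension. \emph{Group Pareto set identification} (GPSI) asks for the groups whose summaries are undominated, and \emph{linear best group identification} (LBGI) asks for the group that maximizes a weighted sum. Their main theorem bounds the cost of their Triple Elimination (TE) algorithm for GPSI by a sum of inverse squared gaps over all arms. They prove a matching lower bound for one family of instances. We treat general instances. Appendix~\ref{apx:related} reviews earlier work and the ideas we take from it.

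To see what a sum of gaps misses, suppose that a buyer compares suppliers, each with many products. Showing that a supplier has no durable product requires testing all its products. Showing that it has one requires finding and testing a single product, and finding it is easy if many products qualify. Our complexity measure prices these two tasks separately.

\subsection{Contributions}

\begin{itemize}
\item We define a certificate complexity $\cH$ for GPSI. It is at most a constant times the TE bound, and it can be smaller by a factor of order $NK$. For fixed $D$ it is the instance-wise sample complexity up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound covers every instance whose group maxima stay $\epsilon$ away from the ends of $[0,1]$.
\item We give the Witness Refinement (WR) algorithm, which uses $\tilde O(D\rho\cH)$ pulls in expectation. For $D\le2$ without near ties, it is optimal up to logarithms at every confidence level. For every fixed $D$, it is optimal up to a constant as $\delta\to0$.
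\item We prove that for $D\ge3$ the factor $\rho$ is necessary, for all values of $K$, $\delta$ and $\kappa<N$ (Theorem~\ref{thm:price}).
\item For LBGI, we reduce the gap between upper and lower bounds from $KD^2$ to $D^2$, up to logarithms.
\end{itemize}

\paragraph{Paper Outline.} Section~\ref{sec:setup} fixes the model and defines the two costs. Section~\ref{sec:gpsi} treats GPSI and Section~\ref{sec:lbgi} treats LBGI. Proofs are in Appendices~\ref{apx:gpsi} and~\ref{apx:lbgi}.

\section{Problem Setup}\label{sec:setup}

There are $N\ge2$ groups of $K$ arms. Pulling arm $(i,a)$ returns an independent random vector with mean $\mu_{i,a}\in[0,1]^D$. Each coordinate is $1$-sub-Gaussian, and the coordinates may be dependent. An environment is \emph{Gaussian} if its rewards are $\mathcal N(\mu_{i,a},I_D)$. The \emph{efficiency vector} $R_i$ of group $i$ has entries $R_i^d=\max_a\mu_{i,a}^d$.

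We write $x\le y$ and $x\prec y$ for weak and strict inequality in every coordinate. A scalar added to a vector is added to every coordinate. Throughout, $\delta\in(0,1/20]$, $L=\log(1/\delta)$, $\lambda=\log(2NKD)$, and $\tau$ is the total number of pulls. The letters $c,C$ denote positive universal constants.

\begin{definition}[Costs]
A \emph{cell} is a pair $(i,d)$. Sort its $K$ means as $v_1\ge\dots\ge v_K$. For $\ell<v_1<u$, let
\[
U_i^d(u)=\sum_{a=1}^K\frac{L}{(u-v_a)^2},\qquad
W_i^d(\ell)=\min_{k:\,v_k>\ell}\Big\{\frac{L}{(v_k-\ell)^2}+\frac1k\sum_{a>k}\frac1{\max(v_k-\ell,\,v_k-v_a)^2}\Big\}.
\]
For vectors, let $U_i(u)=\max_dU_i^d(u^d)$ and $W_i(\ell)=\max_dW_i^d(\ell^d)$. A \emph{box family} consists of vectors $\ell_i\prec R_i\prec u_i$ for $i\in[N]$. Its cost is $\sum_i\big(U_i(u_i)+W_i(\ell_i)\big)$.
\end{definition}

The quantity $U$ is the cost of showing that all arms lie below $u$. The quantity $W$ is the cost of finding one of the top $k$ arms and showing that it lies above $\ell$. It is a variant of the complexity of finding an arm above a known threshold \cite{KJ20,LC26}. Directly from the definition,
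\begin{equation}\label{eq:basic}
U_i^d(u)\ge\frac{L}{(u-R_i^d)^2},\qquad \frac{L}{(R_i^d-\ell)^2}\le W_i^d(\ell)\le\frac{L+K}{(R_i^d-\ell)^2}.
\end{equation}

An algorithm tailored to one tensor $\mu$ knows where the best arms are. Lower bounds at moderate confidence therefore average over labels \cite{SJR17,KJ20}. A \emph{shuffle} of $\mu$ permutes the $K$ means inside each cell, with a separate permutation for each cell, so that one coordinate of an arm cannot serve as a label for the others. Shuffles preserve the efficiency vectors and all costs. We write $\overline{\E}_\mu$ for expectation on the Gaussian environment of a uniformly random shuffle of $\mu$.

\section{Group Pareto Set Identification Problem}\label{sec:gpsi}

Fix $\epsilon\in(0,1]$. Let $\G^*_\epsilon=\{i:\text{no } j \text{ has } R_i+\epsilon\prec R_j\}$ and $\G^*=\G^*_0$. An algorithm is \emph{$(\epsilon,\delta)$-PAC} if, in every environment, the probability that it stops with an output $\hat S$ violating $\G^*\subseteq\hat S\subseteq\G^*_\epsilon$ is at most $\delta$.

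We recall the gaps of \cite{SBK25}. With $M(i,j)=\max_d(R_i^d-R_j^d)$, they are
\[
\Delta_i=\begin{cases}
\max_{j\in\G^*}\,(-M(i,j)),& i\notin\G^*,\\[2pt]
\min\Big\{\min\limits_{j\in\G^*\setminus\{i\}}\min\big(M(i,j),M(j,i)\big),\ \min\limits_{j\notin\G^*}\big(M(j,i)^++2\Delta_j\big)\Big\},& i\in\G^*.
\end{cases}
\]
Put $\tilde\Delta_{i,a}=\max\{\Delta_i,\epsilon,\min_d(R_i^d-\mu_{i,a}^d)\}$ and $\HTE=\sum_{i,a}\tilde\Delta_{i,a}^{-2}$. Theorem~3.3 of \cite{SBK25} states that TE is $(\epsilon,\delta)$-PAC and that, with probability $1-\delta$,
\begin{equation}\label{eq:te}
\tau\le C\sum_{i,a}\tilde\Delta_{i,a}^{-2}\log\frac{NKD}{\delta\tilde\Delta_{i,a}}.
\end{equation}
The right side is at least $CL\HTE$. We replace it with the following quantity.

\begin{definition}[Certificate Complexity]
A box family is a \emph{certificate} if every group $i$ satisfies at least one of
\[
\text{(R)}\quad \exists j:\ u_i\le\ell_j,\qquad\qquad
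\text{(A)}\quad \forall j\ne i\ \exists d:\ u_j^d\le\ell_i^d+\epsilon .
\]
The \emph{certificate complexity} $\cH=\cH(\mu,\epsilon,\delta)$ is the infimum of the costs of certificates.
\end{definition}

Condition (R) proves that $i\notin\G^*$, so $i$ may be rejected. Condition (A) proves that $i\in\G^*_\epsilon$, so $i$ may be accepted.

\begin{proposition}\label{prop:compare}
Every instance satisfies $NKL/8\le\cH\le32L\HTE$.
\end{proposition}

\subsection{Failure of Gap-Based Elimination}\label{sec:failure}

Take $N=2$, any $D$, and $\epsilon<\gamma\le1/(2\sqrt K)$. All means of group 1 equal $1/2+\gamma$. Group 2 has one arm with all means $1/2$, and its other arms have mean zero. Setting every coordinate of $\ell_1$ and $u_2$ to $1/2+\gamma/2$, with $u_1$ and $\ell_2$ far away, shows that $\cH\le9L/\gamma^2$.

On the other hand, $\HTE\ge K/(4\gamma^2)$. The loss lies in the algorithm as well as in its bound. Even with noiseless rewards, TE keeps all $K$ arms of group 1 active for at least $8L/\gamma^2$ rounds, although any one of them would do.

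\subsection{Witness Refinement Algorithm}

WR keeps a box $[\ell_i,u_i]$ for each group. When it cannot decide a group, it finds a small set of corners, at least one of which any given certificate places more tightly. It then spends equally on all of them. This adapts the witness sets of \cite{BHKR05}. Lower corners are found at constant confidence, and they are checked at confidence $1-\delta$ only when a decision relies on them.

The algorithm runs in independent epochs $t=1,2,\dots$ In epoch $t$, let
\[
\Lambda=3t+3,\qquad \beta(s)=\sqrt{2(L+\Lambda)/s},\qquad \beta'(s)=\sqrt{2\Lambda/s},\qquad r(m)=1/(4\sqrt m).
\]
A \emph{UCB run} has a set of arms, a dimension, a radius $b\in\{\beta,\beta'\}$ and a horizon $n$. It first pulls each arm once. Then, $\lceil n\rceil$ times, it selects an arm maximizing $\hat v_a+b(s_a)$, records the interval $\hat v_a\pm b(s_a)$, and pulls that arm. Here $s_a$ and $\hat v_a$ are the count and empirical mean within the run. The following three routines always use fresh samples.

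\paragraph{Upper Corners.} For each $d$, $\textsc{Upper}(i,m)$ makes a UCB run on all arms of group $i$, with radius $\beta$ and horizon $32(L+\Lambda)m$. It adds $r(m)$ to the smallest recorded right endpoint. The result replaces $u_i^d$ if it is smaller.

\paragraph{Lower Corners.} For each $d$ and each $h\in\{0,\dots,\lfloor\log_2K\rfloor\}$, $\textsc{Lower}(i,m)$ draws $\Lambda$ subsets of group $i$, keeping each arm independently with probability $2^{-h}$. On each nonempty subset it makes a UCB run with radius $\beta'$ and horizon $512\Lambda m\min(K,L)$. It subtracts $r(m)$ from the largest left endpoint recorded in dimension $d$. If the result exceeds $\ell_i^d$, it replaces $\ell_i^d$, and the corresponding arm becomes the \emph{champion} of cell $(i,d)$.

\paragraph{Verification.} For each $d$, $\textsc{Check}(j,y,m)$ pulls the champion of $(j,d)$ exactly $s=\lceil128(L+\Lambda)m\rceil$ times. It passes if, for every $d$, the empirical mean in dimension $d$ is at least $y^d+\beta(s)$.

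\medskip
Each group has two counters $m_i^+$ and $m_i^-$. Whenever $m_i^+$ reaches a value in $\{K,2K,4K,\dots\}$, WR calls $\textsc{Upper}(i,m_i^+)$. The counter $m_i^-$ triggers $\textsc{Lower}(i,m_i^-)$ in the same way.

\begin{algorithm}[ht]
\caption{Witness Refinement (WR), epoch $t$}\label{alg:wr}
\begin{algorithmic}[1]
\STATE Go to epoch $t+1$ as soon as this epoch requests more than $2^t$ pulls or a \textsc{Check} fails.
\STATE Mark all groups undecided. Set $u_i=+\infty$, $\ell_i=-\infty$ and $m_i^+=m_i^-=K$, and make the initial calls.
\WHILE{some group is undecided}
\STATE Let $i$ be an undecided group with the largest $\sum_du_i^d$.
\IF{$u_i\le\ell_j$ for some $j$}
\STATE Run $\textsc{Check}(j,\,u_i-r(m_i^+),\,m_i^+)$ and reject $i$.
\ELSIF{$i$ satisfies (A)}
\STATE Run $\textsc{Check}(i,\,\ell_i,\,m_i^-)$ and accept $i$.
\ELSE
\STATE Choose $j_0\ne i$ with $\ell_i+\epsilon\prec u_{j_0}$, and let $J=\{j\text{ accepted}:u_i\prec u_j\}$.
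\STATE \emph{Refinement step:} add $1$ to $m_i^+$, $m_i^-$, $m_{j_0}^+$, and to $m_j^-$ for every $j\in J$.
\ENDIF
\ENDWHILE
\STATE Stop and output the accepted groups.
\end{algorithmic}
\end{algorithm}

The running time is polynomial in $N,K,D$ and the number of pulls. The sample bound involves one more parameter.
\begin{itemize}
\item For $D\ge3$, let $\kappa=|\G^*_\epsilon|$.
\item For $D\le2$, let $\kappa$ be the largest number of groups of $\G^*_\epsilon$ whose efficiencies in one dimension lie in a common interval of length $2\epsilon$.
\end{itemize}
If $D\le2$ and $\min_i\Delta_i>2\epsilon$, then $\kappa=1$. Indeed, $\G^*_\epsilon=\G^*$, and any two optimal groups differ by more than $2\epsilon$ in each dimension. We write $\rho=1+\kappa\min(1,K/L)$.

\begin{theorem}[Correctness and Upper Bound for WR]\label{thm:upper}
WR is $(\epsilon,\delta)$-PAC, and in every environment
\[
\E[\tau]\le CD\,\cH\Big(1+\kappa\min(1,K/L)\log^3(8D\cH)\Big).
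\]
Moreover, for each $\mu$ there is an $(\epsilon,\delta)$-PAC algorithm, tailored to $\mu$, that satisfies this bound with $\kappa$ replaced by $1$ on every shuffle of $\mu$.
\end{theorem}

\begin{remark}
Run WR and TE with parameter $\delta/2$, alternate their pulls, and return the first answer. This single $(\epsilon,\delta)$-PAC algorithm satisfies both Theorem~\ref{thm:upper} and \eqref{eq:te}, up to constants. The earlier guarantee is thus retained even when $D$ is large.
\end{remark}

\subsection{Lower Bound}

The first lower bound holds instance by instance. It also applies to algorithms tailored to $\mu$.

\begin{theorem}[GPSI Lower Bound]\label{thm:lower}
Let $\mu$ be any tensor with all $R_i\in[\epsilon,1-\epsilon]^D$. Every $(\epsilon,\delta)$-PAC algorithm satisfies:
\begin{enumerate}
\item[(a)] $\overline{\E}_\mu[\tau]\ge c\,\cH/(D\lambda^5)$;
\item[(b)] if $L\ge K$, then $\E[\tau]\ge c\,\cH/D$ on the Gaussian environment with means $\mu$ itself.
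\end{enumerate}
\end{theorem}

For such $\mu$, the smallest achievable value of $\overline{\E}_\mu[\tau]$ therefore lies between $c\cH/(D\lambda^5)$ and $CD\cH\log^3(8D\cH)$. As $\delta\to0$, the parenthesis in Theorem~\ref{thm:upper} tends to $1$. By part (b), WR is then within a factor $CD^2$ of every PAC algorithm, with no logarithms and no shuffling.

The second lower bound shows that the factor $\rho$ is the price of not knowing the instance.

\begin{theorem}[Necessity of $\rho$]\label{thm:price}
Let $D\ge3$, $1\le p<N$, and $\epsilon<\gamma:=(16N^3K)^{-1/2}$.
\begin{enumerate}
\item[(a)] For every $(\epsilon,\delta)$-PAC algorithm there is a Gaussian environment with means in $[1/4,3/4]$, $\kappa=p$ and $\cH\le C(K+L)/\gamma^2$, on which $\E[\tau]\ge c\rho\cH$.
\item[(b)] There is a tensor with $\kappa=p$, $\cH\le CL/\gamma^2$ and $\HTE\ge pK/(4\gamma^2)$.
\end{enumerate}
\end{theorem}

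On the tensor in (b) with $p=N-1$, the bound \eqref{eq:te} exceeds $\cH$ by a factor of order at least $NK$. For fixed $D$, it exceeds the bound for WR by a factor $\min\{NK,\max(K,L)\}$, up to logarithms in $NKL$.

\section{Linear Best Group Identification Problem}\label{sec:lbgi}

Now $w\in\mathbb R^D$ is a known positive weight vector, and a unique group $i^*$ maximizes $w^\top R_i$. An algorithm is \emph{$\delta$-correct} if, whenever the best group is unique, it outputs another group with probability at most $\delta$. In this section we require this for all real means. The lower bound of \cite{SBK25} for LBGI also uses alternatives that may leave $[0,1]$.

Let $\cH_w$ be the infimum of the costs of box families with $w^\top u_j\le w^\top\ell_{i^*}$ for all $j\ne i^*$.

\subsection{Linear Witness Refinement Algorithm}

Linear WR keeps the epochs, routines and counters of WR, and repeats the following step. Let $i$ and $j$ be the groups with the largest and second largest values of $w^\top u$. If $w^\top\ell_i\ge w^\top u_j$, run $\textsc{Check}(i,\ell_i,m_i^-)$ and output $i$. Otherwise add $1$ to $m_i^+$, $m_i^-$ and $m_j^+$.

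\begin{theorem}[Correctness and Upper Bound for Linear WR]\label{thm:lupper}
Linear WR is $\delta$-correct. For means in $[0,1]$, it satisfies
$\E[\tau]\le CD\,\cH_w\big(1+\min(1,K/L)\log^3(8D\cH_w)\big)$.
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}[LBGI Lower Bound]\label{thm:llower}
For every $\mu$ with a unique best group, every $\delta$-correct algorithm has $\overline{\E}_\mu[\tau]\ge c\,\cH_w/(D\lambda^3)$. If $L\ge K$, it also has $\E[\tau]\ge c\,\cH_w/D$ on the Gaussian environment with means $\mu$.
\end{theorem}

\begin{remark}
These bounds are within $D^2$ times logarithms of each other on every instance. On the example of Section~\ref{sec:failure}, the bounds in Theorems~4.1 and~4.2 of \cite{SBK25} differ by a factor of order at least $KD^2$.
\end{remark}

\section{Conclusion}

For a fixed number of objectives, the cheapest certificate determines the sample complexity of both problems up to logarithms. One algorithm attains it for LBGI, and one attains it for two-objective GPSI without near ties. With three or more objectives, the search for a dominating group costs a factor $\rho$ in the worst case, and WR pays no more than this.

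Two questions remain. Our upper and lower bounds differ by $D^2$ when $D$ grows. We have also not determined the best dependence on $\kappa$ for $D\le2$ in the presence of near ties.

\appendix

\section{Discussion on Related Work}\label{apx:related}

\paragraph{Multi-Objective and General Pure Exploration.} The closest work is \cite{SBK25}, and we know of no later improvement of its bounds. For $K=1$, GPSI is Pareto set identification \cite{ACOD16}. Track-and-Stop methods give the exact leading constant as $\delta\to0$ in parametric models, for Pareto sets and other preference orders \cite{CGK24,XCWQ26} and for problems with several correct answers \cite{DK19}. We do not obtain that constant. Those results in turn do not describe moderate $\delta$, where search costs can dominate. The non-asymptotic bound of \cite{CGL17} for general sampling problems has an overhead polynomial in the number of arms.

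\paragraph{Single-Objective Case.} Finding an arm above a known threshold is studied in \cite{KJ20} and settled up to logarithms in \cite{LC26}. The form of $W$ and the use of random subsets of several sizes come from this line of work, and we claim no novelty for one cell with a known threshold. Here the thresholds, the dimensions and the dominating groups must all be chosen jointly. Lemma~\ref{lem:cell} builds on the arm swaps of \cite{SJR17,KJ20}. It is linear in the sampling budget, which lets us sum it over cells. Separating search from verification follows \cite{Kar16}, and the two-group step of Linear WR resembles LUCB \cite{KTAS12}.

\paragraph{Computing with Uncertainty.} Witness sets were introduced in \cite{BHKR05}, which gives a $3$-competitive algorithm for maximal points in the plane when a query reveals a point exactly. Our result for $D=2$ is a statistical counterpart. Charging all members of a witness set equally is the idea of \cite{BE81}. Comparing only against maxima already found is standard in output-sensitive algorithms \cite{Cla94}. The rounding in our lower bound is greedy set cover \cite{Chv79}.

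\section{Proofs of Section~\ref{sec:gpsi}}\label{apx:gpsi}

\subsection{Proof of Proposition~\ref{prop:compare}}

In any certificate, a group $i\in\G^*$ cannot satisfy (R), so it satisfies (A). Every $j\ne i$ then has $u_j^d<2$ for some $d$, and hence $U_j(u_j)\ge KL/4$. Since $N-1\ge N/2$, this gives the lower bound.

For the upper bound, use the boxes $R_i\pm z_i$ with $z_i=\max(\Delta_i,\epsilon)/4$. We have $\max(z_i,R_i^d-\mu_{i,a}^d)\ge\tilde\Delta_{i,a}/4$. So $U_i$ and, taking $k=1$, also $W_i$ are at most $16L\sum_a\tilde\Delta_{i,a}^{-2}$. It remains to show that these boxes form a certificate.

For $j\notin\G^*$, let $\phi(j)\in\G^*$ attain $\Delta_j$. Then $R_j+\Delta_j\le R_{\phi(j)}$ and $\Delta_{\phi(j)}\le2\Delta_j$. If $i\notin\G^*$ and $\Delta_i\ge\epsilon/2$, then $z_i+z_{\phi(i)}\le\Delta_i$, so (R) holds.

Any other group $i$ has $M(i,k)\ge-\epsilon/2$ for all $k$. Fix $j\ne i$ and put $g=M(i,j)+\epsilon\ge\epsilon/2$. Condition (A) asks for $z_i+z_j\le g$, so it suffices to show $\Delta_i,\Delta_j\le2g$. If $i\notin\G^*$, then already $\Delta_i<\epsilon/2\le g$.
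\begin{itemize}
\item Let $j\in\G^*$. If $i\in\G^*$, both gaps are at most $M(i,j)$. Otherwise $\Delta_j\le M(i,j)^++\epsilon\le2g$.
\item Let $j\notin\G^*$. Then $M(i,j)\ge\Delta_j+M(i,\phi(j))$, so $\Delta_j\le g$. If $i\in\G^*$, then either $\phi(j)=i$ and $\Delta_i\le2\Delta_j$, or $\Delta_i\le M(i,\phi(j))\le g$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

Fix an epoch $t$ and a certificate $(\ell_i^*,u_i^*)_i$ of cost at most $2\cH$. Within an epoch, upper corners only decrease and lower corners only increase. So (R) and (A) persist once they hold.

A \emph{stream} is the sequence of samples of one arm in one dimension within one UCB run or one \textsc{Check}. The epoch opens at most $2^t$ streams, each of length at most $2^t$. Given the past, a new stream can be drawn in advance as an i.i.d.\ sequence. Let $\cE$ be the event that every empirical mean of $s$ samples in a stream has error less than $\beta(s)$. Define $\cE'$ likewise with $\beta'$. A union bound gives
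\[
\pr(\cE^c)\le2\cdot4^te^{-L-\Lambda}\le2^{-t}\delta,\qquad \pr(\cE'^c)\le2\cdot4^te^{-\Lambda}\le1/50.
\]

\begin{lemma}\label{lem:sound}
On $\cE$, every rejected group lies outside $\G^*$ and every accepted group lies in $\G^*_\epsilon$. On $\cE\cap\cE'$, we have $\ell_i\prec R_i\prec u_i$ throughout, and no \textsc{Check} fails.
\end{lemma}
\begin{proof}
On $\cE$, a right endpoint recorded by \textsc{Upper} is at least the index of the best arm, which exceeds $R_i^d$. As $r$ is decreasing, $R_i\prec u_i-r(m_i^+)$ throughout. Also, if $\textsc{Check}(j,y,m)$ passes, then $y\prec R_j$. A rejection thus implies $R_i\prec R_j$. An acceptance implies $\ell_i\prec R_i$, and with (A) this gives $i\in\G^*_\epsilon$.

On $\cE'$, the champion of $(i,d)$ has mean above $\ell_i^d+r(m_i^-)$. In \textsc{Check} we have $2\beta(s)\le r(m)$. So on $\cE$ it passes whenever each champion has mean at least $y^d+r(m)$. This holds in both of its uses.
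\end{proof}

Summing $\pr(\cE^c)$ over epochs shows that WR is $(\epsilon,\delta)$-PAC.

\begin{lemma}\label{lem:progress}
There is an event $\cE''$ of probability at least $15/16$ such that the following holds on $\cE\cap\cE'\cap\cE''$. A completed call $\textsc{Upper}(i,m)$ with $Lm\ge U_i(u_i^*)$ leaves $u_i\le u_i^*$. A completed call $\textsc{Lower}(i,m)$ with $Lm\ge W_i(\ell_i^*)$ leaves $\ell_i\ge\ell_i^*$.
\end{lemma}
\begin{proof}
Fix a cell, with sorted means $v_a$ and scalar targets $\ell^*,u^*$.

In \textsc{Upper}, suppose that arm $a$ is selected at count $s$ with right endpoint above $(u^*+v_1)/2$. Then $2\beta(s)>(u^*-v_a)/2$, so $s<32(L+\Lambda)/(u^*-v_a)^2$. Summing over arms, there are fewer than $32(L+\Lambda)m$ such steps. Some recorded right endpoint is therefore at most $(u^*+v_1)/2$. This is at most $u^*-r(m)$, because $u^*-v_1\ge m^{-1/2}$ by \eqref{eq:basic}.

For \textsc{Lower}, let $k$ attain the minimum in $W_i^d(\ell^*)$, and let $x=v_k-\ell^*\ge m^{-1/2}$. For a subset $S$, put $Y(S)=\sum_{a\in S}\max(x,v_k-v_a)^{-2}$, and note that $Y(S)\le Km$. Call $S$ \emph{good} if it contains one of the top $k$ arms and $Y(S)\le16Lm$.

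At the rate $2^{-h}\in[1/k,2/k)$ we have $\E Y(S)\le2W_i^d(\ell^*)\le2Lm$. So $S$ is good with probability at least $1-e^{-1}-1/8>1/2$. Let $\cE''$ be the event that a good set is drawn for each pair of a call and a dimension covered by the lemma. At most $2^t+1$ pairs are begun, so $\cE''$ fails with probability at most $(2^t+1)2^{-\Lambda}\le1/16$.

In a run on a good set, every recorded right endpoint exceeds $v_k$. Hence the selected arm has $2\beta'(s)>v_k-v_a$. If its interval is also longer than $x/2$, then $s<32\Lambda/\max(x,v_k-v_a)^2$. There are fewer than $32\Lambda Y(S)\le512\Lambda m\min(K,L)$ such steps. So some recorded interval has length at most $x/2$. Its left endpoint exceeds $v_k-x/2\ge\ell^*+r(m)$.
\end{proof}

From now on assume $\cE\cap\cE'\cap\cE''$, which has probability at least $3/4$. Call $m_i^+$ \emph{finished} if $u_i\le u_i^*$, and call $m_i^-$ \emph{finished} if $\ell_i\ge\ell_i^*$.

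\begin{lemma}\label{lem:witness}
Every refinement step increments an unfinished counter.
\end{lemma}
\begin{proof}
Suppose that all the incremented counters are finished. If the certificate satisfies (A) at $i$, then $u_{j_0}^d\le u_{j_0}^{*d}\le\ell_i^{*d}+\epsilon\le\ell_i^d+\epsilon$ for some $d$. This contradicts the choice of $j_0$.

So the certificate satisfies (R) at $i$ with some group $j$, and $u_i\le u_i^*\le\ell_j^*\prec R_j\prec u_j$. By the choice of $i$, group $j$ has been decided. If it was rejected, then $u_j\le\ell_k$ for some $k$, so $u_i\le\ell_k$. If it was accepted, then $j\in J$, so $u_i\le\ell_j^*\le\ell_j$. In both cases the algorithm would have taken the rejection branch.
\end{proof}

\begin{lemma}\label{lem:J}
In every refinement step, $|J|\le6\kappa$.
\end{lemma}
\begin{proof}
We have $J\subseteq\G^*_\epsilon$. This settles $D\ge3$ and $D=1$, where $\kappa=|\G^*_\epsilon|$.

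Let $D=2$. Since (R) fails at $i$, each $j\in J$ has $\ell_j^d<u_i^d<u_j^d$ for some $d$. By symmetry it suffices to show that at most $3\kappa$ groups do so with $d=1$. Put $\theta=u_i^1$, and cover these groups by three classes: those with $\ell_j^1\le\theta-\epsilon$, those with $u_j^1\ge\theta+\epsilon$, and the rest.

If $j\ne j'$ are both in the first class or both in the second, then $u_{j'}^1>\ell_j^1+\epsilon$. Condition (A) for $j$ against $j'$ must then hold in dimension 2, so $R_{j'}^2<R_j^2+\epsilon$. The same holds with $j,j'$ exchanged. Each of these two classes thus has at most $\kappa$ members. The third class has $R_j^1\in(\theta-\epsilon,\theta+\epsilon)$, so it also has at most $\kappa$ members.
\end{proof}

We now count pulls. Let $n=\cH/L$, so that $NK\le8n$. Consider a counter whose corner costs $b$ in the certificate. While it is unfinished, Lemma~\ref{lem:progress} shows that its last call had $m<b/L$, so its value is below $2b/L$. By Lemma~\ref{lem:witness}, there are at most $4n$ refinement steps. It follows that
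\[
\sum_im_i^+\le16n,\qquad \sum_im_i^-\le12n+24\kappa n .
\]
A group can enter $J$ only after its acceptance. So the values of $m_i^-$ used in acceptance checks sum to at most $12n$, with no factor $\kappa$.

A call of \textsc{Upper} or \textsc{Check} at level $m\ge K$ makes $O(D(L+\Lambda)m)$ pulls. A call of \textsc{Lower} makes $O(D\Lambda^2\log(2K)\min(K,L)m)$ pulls. Since levels double between calls, the epoch requests at most
\[
Q_t=CD\cH\big(1+\kappa\min(1,K/L)\,t^2\log(2K)\big)
\]
pulls. If $2^t\ge Q_t$, it therefore produces an output with probability at least $3/4$.

As $\kappa,2K\le8\cH$, there is a $t_0$ such that $2^t\ge Q_t$ for all $t\ge t_0$ and $2^{t_0}$ is within a constant of the claimed bound. Then
\[
\E[\tau]\le\sum_{t\le t_0}2^t+\sum_{t>t_0}2^t4^{-(t-t_0)}\le3\cdot2^{t_0}.
\]

For the tailored algorithm, note that the fixed certificate is valid, with the same cost, for every shuffle of $\mu$. For each $i$ at which it satisfies (R), fix one corresponding group $j$ and keep only that group in $J$. For the other $i$, take $J=\emptyset$. Lemmas~\ref{lem:sound}--\ref{lem:witness} are unchanged, and now $|J|\le1$. Alternating this algorithm with WR makes it stop in all other environments as well. \qed

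\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

We build a certificate from the expected numbers of pulls of a given algorithm. All filtrations include the algorithm's internal randomness.

\begin{lemma}\label{lem:holder}
Let $\nu,\nu'$ be Gaussian environments. Let $Z_t$ be the sum, over the first $t$ pulls, of the squared Euclidean distance between the two means of the pulled arm. Let $F$ be an event determined at a stopping time $\sigma$, on which $\sigma<\infty$ and $Z_\sigma\le z$. Then for $q>1$,
\[
\pr_\nu(F)\le e^{(q-1)z/2}\,\pr_{\nu'}(F)^{1-1/q}.
\]
\end{lemma}
\begin{proof}
Let $\Xi_t$ be the likelihood ratio of $\nu$ to $\nu'$. Under $\nu'$, the process $\Xi_t^qe^{-q(q-1)Z_t/2}$ is a nonnegative martingale with mean one. Hence $\E_{\nu'}[\Xi_\sigma^q\mathbf 1_F]\le e^{q(q-1)z/2}$. Apply H\"older's inequality to $\pr_\nu(F)=\E_{\nu'}[\Xi_\sigma\mathbf 1_F]$.
\end{proof}

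Below, $\pr$ and $\E$ refer to a random shuffle in part (a) and to $\mu$ itself in part (b). We may assume $\E[\tau]<\infty$. Take any $B>\E[\tau]$, and write $B=\sum_iB_i$ with $B_i$ larger than the expected number of pulls in group $i$.

Fix a ranking of the entries in each cell. A \emph{modification} changes entries of specified ranks, wherever the shuffle puts them. Let $Z$ be the sum, over changed entries, of the squared change times the number of pulls of the arm holding the entry. The \emph{weight} of the modification is $\E\min(Z/L,1)$. Weights are subadditive over cells.

\begin{lemma}\label{lem:weight}
Suppose that the output lies in a set $\mathcal O$ with probability at least $1/2$. Any modification that gives an admissible environment in which all outputs in $\mathcal O$ are wrong has weight at least $1/100$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:holder} to each shuffle with $q=2$ and $z=L/2$. This gives $\pr(\text{output}\in\mathcal O,\ Z\le L/2)\le e^{L/4}\delta^{1/2}=\delta^{1/4}<0.48$. So $\pr(Z>L/2)\ge0.02$.
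\end{proof}

\begin{lemma}\label{lem:cell}
Fix a cell $(i,d)$ and $\ell<R_i^d<u$.
\begin{enumerate}
\item[(i)] For some rank, raising that entry to $u$ has weight at most $B_i/U_i^d(u)$.
\item[(ii)] Capping all entries at $\ell$ has weight at most $AB_i/W_i^d(\ell)+1/(400ND)$. Here $A=C\lambda^3$ in part (a), and $A=2$ in part (b).
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $I$ of ranks, let $T_I$ count the pulls of the arms that hold these ranks. If (i) failed, every rank $a$ would have $\E T_{\{a\}}>B_iL(u-v_a)^{-2}/U_i^d(u)$. Summing over $a$ contradicts the choice of $B_i$.

Write $W=W_i^d(\ell)$. In part (b), the weight of capping is at most $B_i(v_1-\ell)^2/L$. This is at most $2B_i/W$, by \eqref{eq:basic} and $L\ge K$.

For part (a), let $q=2+\log(400NKD)$. Fix $k\in[K]$ and the block $I=[k,2k)\cap[K]$. For $s>0$, let $n_s=|\{a\ge k:v_a\ge v_k-s\}|$. We first show that
\begin{equation}\label{eq:swap}
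\E\min(qs^2T_I,1)\le18qB_i\,ks^2/n_s+e^{2-q}.
\end{equation}
If $n_s<2k$, this follows from $\E T_I\le B_i$. Otherwise, the ranks $k,\dots,k+n_s-1$ contain at least $n_s/(2k)$ disjoint blocks of size $k$, the first being $I$. One of them, $I'$, has $\E T_{I'}\le2kB_i/n_s$. If $I'=I$ we are done, so assume $I'\ne I$.

Fix $0\le y\le1/(qs^2)$ and a shuffle. Let $\sigma$ be the first time at which the next pull would take the count of $I$ or of $I'$ above $y$. Let $F$ be the event that $\sigma<\infty$ and that this pull belongs to $I$. Consider the shuffle obtained by exchanging $I$ and $I'$ in this cell. The exchange moves each mean by at most $s$, so $Z_\sigma\le2ys^2\le2/q$.

Let $f$ be the probability, under the exchanged shuffle, of the event $F$ with the same two sets of arms. By Lemma~\ref{lem:holder}, $F$ has probability at most $ef^{1-1/q}\le e^2(f+e^{-q})$ under the original shuffle. The exchanged shuffle is again uniform, and under it $F$ implies $T_{I'}>y$. Since $\{T_I>y\}\subseteq F\cup\{T_{I'}>y\}$, averaging over shuffles gives
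\[
\pr(T_I>y)\le9\,\pr(T_{I'}>y)+e^{2-q}.
\]
Integrating over $y\in[0,1/(qs^2)]$ and multiplying by $qs^2$ proves \eqref{eq:swap}.

Next suppose that $x=v_k-\ell>0$. We claim that
\begin{equation}\label{eq:block}
\E\min(x^2T_I/L,1)\le36q\lambda B_i/W+e^{2-q}.
\end{equation}
If $L/x^2\ge W/2$, the left side is at most $2B_i/W$. Otherwise put $s_a=\max(x,v_k-v_a)$, so that $n_{s_a}\ge a-k+1$. The definition of $W$ gives
\[
\frac{kW}2\le\sum_{a>k}\frac1{s_a^2}\le\Big(\max_{a>k}\frac{n_{s_a}}{s_a^2}\Big)\sum_{a>k}\frac1{a-k+1}\le\lambda\max_{a>k}\frac{n_{s_a}}{s_a^2}.
\]
So some $s\ge x$ has $ks^2/n_s\le2\lambda/W$, and \eqref{eq:swap} implies \eqref{eq:block}.

Finally, the variable $Z$ for capping is at most the sum of $x^2T_I$ over $k=1,2,4,\dots$ with $v_k>\ell$. There are at most $\min(2\lambda,K)$ such blocks. Summing \eqref{eq:block} proves (ii) with $A=72q\lambda^2\le C\lambda^3$.
\end{proof}

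Put $b_i=800DAB_i$. The functions $U_i^d$ and $W_i^d$ are continuous, tend to infinity at $R_i^d$, and tend to zero far from it. So we can choose corners with $U_i^d(u_i^d)=W_i^d(\ell_i^d)=b_i$ for all $d$. By Lemma~\ref{lem:cell}, raising the efficiency vector of group $i$ to $u_i$ has weight at most $1/800$. Capping group $i$ at $\ell_i$ has weight at most $2/800$. We clip all modified means to $[0,1]$, which only reduces weights.

\paragraph{Accepted groups.} Suppose that $\pr(i\in\hat S)\ge1/2$ and that (A) fails at $i$. Then $\ell_i+\epsilon\prec u_j$ for some $j\ne i$. Cap group $i$ at $\ell_i$ and raise group $j$ to $u_j$. The strict inequality survives clipping, because $R_i,R_j\in[\epsilon,1-\epsilon]^D$. So $i\notin\G^*_\epsilon$ after the modification. Its weight is at most $3/800$, contradicting Lemma~\ref{lem:weight}. Hence (A) holds at $i$.

\paragraph{Rejected groups.} Let $X$ be the set of the other groups, and let $i\in X$. For each $j$ with $u_i\prec R_j$, put $c_{ij}=W_j(u_i)$. For all other $j$, put $c_{ij}=\infty$. Raise group $i$ to $u_i$. For each $j$ with $c_{ij}<\infty$, choose a dimension $d$ attaining $c_{ij}$ and cap cell $(j,d)$ at $u_i^d$.

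Now no group strictly dominates $i$. This remains true if clipping occurs, since group $i$ then has a coordinate equal to $1$. As $\pr(i\notin\hat S)\ge1/2$, Lemmas~\ref{lem:weight} and~\ref{lem:cell} give $\frac1{100}\le\frac1{800}+A\sum_jB_j/c_{ij}+\frac1{400}$. Thus
\begin{equation}\label{eq:cover}
\sum_j\frac{B_j}{c_{ij}}\ge\frac1{200A}\qquad\text{for all }i\in X.
\end{equation}

We now tighten the boxes until (R) holds on $X$. Tightening preserves (A). Replacing $\ell_j$ by its coordinate-wise maximum with some vectors $y\prec R_j$ increases $W_j(\ell_j)$ by at most the largest $W_j(y)$.

\paragraph{Part (a).} Let $h=1+\log N$, and let $X'\ne\emptyset$ be the set of groups of $X$ not yet handled. Summing \eqref{eq:cover} over $X'$ shows that some $j$ has $\sum_{i\in X'}1/c_{ij}\ge|X'|/(200AB)$. Sort these costs as $c_{(1)}\le c_{(2)}\le\cdots$. Since $\sum_k1/c_{(k)}\le h\max_kk/c_{(k)}$, some $k$ has
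\[
c_{(k)}\le200ABh\,k/|X'|.
\]
Raise $\ell_j$ to its maximum with the upper corners of these $k$ groups. They now satisfy (R), at an added cost of at most $c_{(k)}$. Repeat until $X'$ is empty. The fractions $k/|X'|$ sum to at most $h$, so
\[
\cH\le1600DAB+200Ah^2B\le CD\lambda^5B.
\]

\paragraph{Part (b).} For each $i\in X$, \eqref{eq:cover} provides a group $j$ with $u_i\prec R_j$. Replace $u_i$ by $u_i'=(u_i+R_i)/2$, which has $U_i(u_i')\le4b_i$. Raise $\ell_j$ to its maximum with $u_i'$. By \eqref{eq:basic}, each coordinate of $R_j-u_i'$ is at least $\frac12\sqrt{L/b_i}$. Since $L\ge K$, this gives $W_j(u_i')\le8b_i$. The result is a certificate of cost at most $13\sum_ib_i\le CDB$.

Letting $B$ decrease to $\E[\tau]$ proves both parts. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Define a tensor $\mu^0$ as follows. In each group $j\le p$, all arms have mean
\[
\Big(\tfrac12,\ \tfrac12+\tfrac j{4p},\ \tfrac34-\tfrac j{4p},\ \tfrac12,\dots,\tfrac12\Big).
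\]
The first arm of group $N$ has mean $(\frac12,\frac14,\dots,\frac14)$, and all remaining means are $\frac14$. For each of the $pK$ arms $a$ in the first $p$ groups, obtain $\mu^a$ by adding $\gamma$ to the first coordinate of $a$. Obtain $\mu^{\rm all}$ by doing this for all $pK$ arms. Under $\mu^0$ we have $N\in\G^*$. Under $\mu^a$ and $\mu^{\rm all}$ we have $\G^*_\epsilon=[p]$, so $\kappa=p$.

\paragraph{Certificates.} Let $j$ be a group containing a raised arm. Use the boxes $R_i\pm1/(8N)$, except that $u_N^1=\ell_j^1=1/2+\gamma/2$. The groups in $[p]$ satisfy (A) through dimensions 2 and 3. The others satisfy (R) through $j$.

The ordinary corners cost $O(N^3KL)=O(L/\gamma^2)$ in total, and $U_N^1(u_N^1)\le4L/\gamma^2+16KL$. Under $\mu^a$, \eqref{eq:basic} gives $W_j^1(\ell_j^1)\le4(K+L)/\gamma^2$. Under $\mu^{\rm all}$, the choice $k=K$ gives $W_j^1(\ell_j^1)\le4L/\gamma^2$. This proves both bounds on $\cH$.

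Under $\mu^{\rm all}$ we have $\Delta_N=\gamma$, and hence $\Delta_j\le2\gamma$ for $j\le p$. All arms of these groups thus have $\tilde\Delta\le2\gamma$, which proves (b).

\paragraph{Search.} Let $n=\lfloor pK/(4\gamma^2)\rfloor$. Under $\mu^0$, one of the $pK$ arms, say $a$, receives in expectation at most $1/(4\gamma^2)$ of the first $n$ pulls. The Kullback--Leibler divergence of the history up to time $n$ under $\mu^0$ from that under $\mu^a$ is then at most $1/8$. By Pinsker's inequality and correctness under $\mu^0$,
\[
\pr_{\mu^a}(\tau\le n,\ N\notin\hat S)\le\delta+1/4.
\]
Also $\pr_{\mu^a}(\tau\le n,\ N\in\hat S)\le\delta$. So $\pr_{\mu^a}(\tau>n)\ge1/2$, and $\E_{\mu^a}[\tau]\ge pK/(8\gamma^2)$.

If this expectation is finite, apply Lemma~\ref{lem:weight}, without shuffling, to the modification from $\mu^a$ to $\mu^0$. It gives $\E_{\mu^a}[\tau]\ge L/(100\gamma^2)$. Since $\rho(K+L)\le3(pK+L)$, we conclude that $\E_{\mu^a}[\tau]\ge c\rho\cH$. \qed

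\section{Proofs of Section~\ref{sec:lbgi}}\label{apx:lbgi}

\subsection{Proof of Theorem~\ref{thm:lupper}}

We use the events of Appendix~\ref{apx:upper}. On $\cE$, a passed \textsc{Check} gives $w^\top R_i>w^\top\ell_i\ge w^\top u_k>w^\top R_k$ for all $k\ne i$. This proves correctness, for arbitrary real means.

Fix a feasible box family $(\ell^*_k,u^*_k)_k$ of cost at most $2\cH_w$. Lemma~\ref{lem:progress} applies to it, and as before no \textsc{Check} fails on $\cE\cap\cE'$. Suppose that a step increments three finished counters.
\begin{itemize}
\item If $i=i^*$, then $w^\top\ell_i\ge w^\top\ell_i^*\ge w^\top u_j^*\ge w^\top u_j$, so the algorithm would have stopped.
\item If $i\ne i^*$, then $w^\top u_i\le w^\top u_i^*\le w^\top\ell^*_{i^*}<w^\top u_{i^*}$, contradicting the choice of $i$.
\end{itemize}
So every step increments an unfinished counter, and there are at most $4\cH_w/L$ steps.

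In any feasible family, each $k\ne i^*$ has $u_k^d<1$ for some $d$. Hence $\cH_w\ge(N-1)KL$. The count of pulls in Appendix~\ref{apx:upper} now applies with $J=\emptyset$. \qed

\subsection{Proof of Theorem~\ref{thm:llower}}

Choose $B$, $b_i$ and the boxes as in Appendix~\ref{apx:lower}, without clipping. The output is $i^*$ with probability at least $1/2$. Suppose that $w^\top\ell_{i^*}<w^\top u_j$ for some $j\ne i^*$. Cap group $i^*$ at $\ell_{i^*}$ and raise group $j$ to $u_j$. This modification has weight at most $3/800$, and it makes $i^*$ strictly suboptimal.

After the modification, the algorithm outputs $i^*$ with probability at most $\delta$. This also holds if the best group is now tied, because an arbitrarily small perturbation breaks the tie, and the probability of outputting $i^*$ by any fixed time is continuous in the means. The proof of Lemma~\ref{lem:weight} then gives weight at least $1/100$, a contradiction.

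The boxes are therefore feasible, and $\cH_w\le1600DAB$. Both claims follow from the two values of $A$ in Lemma~\ref{lem:cell}. \qed

\end{document}
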